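# Monte Carlo with Kernel Means: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel methods for filtering describe a distribution by a sample whose weights may be negative. Kanagawa, Nishiyama, Gretton and Fukumizu (2013) proved that, under a smoothness assumption, simulating a transition from each sample point preserves the convergence rate of the kernel mean estimator. Their proof expands the squared error, evaluates the pieces separately, and reassembles them as a tensor square. We give a proof without this calculation. Once the input error is written as one signed measure, the theorem follows from one application of Pythagoras' theorem and one of the Cauchy–Schwarz inequality. Changing the second step also covers linear dynamics with a Gaussian kernel, where the smoothness assumption fails.

## 1 Introduction

A filter for a state-space model alternates between predicting the next state and correcting the prediction with an observation. Particle filters predict by moving each point of a weighted sample according to the state-transition model (Doucet et al., 2001). The kernel Monte Carlo filter of Kanagawa et al. (2013) does the same, but its sample represents an element of a reproducing kernel Hilbert space (RKHS). Its weights need not be positive or sum to one. The main theorem of that paper justifies simulation in this situation.

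**Signed Measures.** The error of a weighted sample is a finite signed measure, whatever the signs of the weights. Both the transition and the RKHS embedding act linearly on such measures. The error can therefore be carried through the argument as a single object.

**Contributions.** We prove Theorem 1 of Kanagawa et al. (2013) at full strength, on arbitrary measurable spaces and for arbitrary random real weights. The proof has two steps and uses only the definition of a kernel mean, Fubini's theorem and elementary Hilbert space geometry. The theorem is theirs and the tools are standard; our contribution is the shorter derivation.

Section 2 defines kernel means of signed measures. Section 3 states the theorem, and Section 4 applies the argument to the filter. Section 5 compares it with earlier proofs. The complete proof of the theorem is Appendix A.

## 2 RKHS Embeddings of Signed Measures

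All kernels below are real, positive definite, bounded and jointly measurable. Let $k$ be such a kernel, with RKHS $\mathcal H$. Since $|f(x)|\le \|f\|\sqrt{k(x,x)}$, every $f\in\mathcal H$ is a uniform limit of linear combinations of the functions $k(\cdot,x)$. In particular, it is bounded and measurable.

**Kernel Mean.** For a finite signed measure $\rho$, the functional $f\mapsto\int f\,d\rho$ is thus bounded on $\mathcal H$. Its Riesz representer $m_\rho$ is the kernel mean of $\rho$ (Smola et al., 2007; Sriperumbudur et al., 2010):

$$
\langle m_\rho,f\rangle=\int f\,d\rho\qquad(f\in\mathcal H).\tag{1}
$$

The map $\rho\mapsto m_\rho$ is linear, and $m_{\delta_x}=k(\cdot,x)$. Taking $f=k(\cdot,x)$ in Eq. (1) gives $m_\rho(x)=\int k(x,x')\,d\rho(x')$. Taking $f=m_\rho$ then gives

$$
\|m_\rho\|^2=\iint k(x,x')\,d\rho(x)\,d\rho(x').\tag{2}
$$

Kernel means and norms always refer to the kernel of the space on which the measure or function lives.

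## 3 Monte Carlo with Signed Weights

Let $\mathcal X$ and $\mathcal Y$ be measurable spaces with kernels $k_{\mathcal X},k_{\mathcal Y}$ and RKHSs $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$. Give $\mathcal X\times\mathcal X$ the kernel

$$
\big((x,\tilde x),(x',\tilde x')\big)\mapsto k_{\mathcal X}(x,x')\,k_{\mathcal X}(\tilde x,\tilde x'),
$$

and denote its RKHS by $\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$.

Let $p(\cdot|x)$ be a conditional probability (Markov kernel) from $\mathcal X$ to $\mathcal Y$. It sends a finite signed measure $\rho$ on $\mathcal X$ to $\rho p:=\int p(\cdot|x)\,d\rho(x)$. For a distribution $P_X$ on $\mathcal X$, the predictive distribution is $P_Y:=P_Xp$. Put

$$
\theta(x,\tilde x):=\iint k_{\mathcal Y}(y,\tilde y)\,p(dy|x)\,p(d\tilde y|\tilde x),
\qquad \kappa:=\sup_y k_{\mathcal Y}(y,y).
$$

**Estimator.** Let the points $X_1,\dots,X_n\in\mathcal X$ and the weights $\alpha_1,\dots,\alpha_n\in\mathbb R$ have any joint distribution, which may depend on $n$. Given all of them, draw $Y_i\sim p(\cdot|X_i)$ independently, and set

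$$
\hat m_{P_X}:=\sum_{i=1}^n\alpha_i k_{\mathcal X}(\cdot,X_i),\qquad
\hat m_{P_Y}:=\sum_{i=1}^n\alpha_i k_{\mathcal Y}(\cdot,Y_i).
$$

**Theorem 1** (Kanagawa et al., 2013). *Suppose that $\theta\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$. Then, for every $n$,*

$$
\mathbb E\big[\|\hat m_{P_Y}-m_{P_Y}\|^2\big]
\le\|\theta\|\,\mathbb E\big[\|\hat m_{P_X}-m_{P_X}\|^2\big]
+\kappa\,\mathbb E\Big[\sum_{i=1}^n\alpha_i^2\Big].\tag{3}
$$

*In particular, if $\mathbb E[\|\hat m_{P_X}-m_{P_X}\|^2]=O(n^{-2b})$ and $\mathbb E[\sum_i\alpha_i^2]=O(n^{-2c})$ with $c\ge b>0$, then*

$$
\mathbb E\big[\|\hat m_{P_Y}-m_{P_Y}\|^2\big]=O(n^{-2b}).
$$

The first term in Eq. (3) bounds the squared bias inherited from the input sample. The second bounds the variance added by simulation. The original statement also assumes that the kernels are characteristic, which neither proof uses.

In our copy of the original statement, the hypothesis on $\hat m_{P_X}$ is displayed without the square on the norm. The original proof uses the square, and the statement is false without it. To see this, take one-point spaces, kernels equal to $1$, and $\alpha_i=(1+Z)/n$, where $Z=n$ with probability $n^{-2}$ and $Z=0$ otherwise. Both errors have norm $Z$. We have $\mathbb E[Z]=1/n$ and $\mathbb E[\sum_i\alpha_i^2]\le4/n$, but $\mathbb E[Z^2]=1$.

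## 4 Prediction Step of the Filter

In the kernel Monte Carlo filter, $\mathcal X=\mathcal Y$ is the state space, $P_X$ is the previous posterior, and $p$ is the state-transition model for a given control. Eq. (3) then bounds the error after one prediction step.

Our proof uses the assumption on $\theta$ only to show that $\|m_{\nu p}\|^2\le\|\theta\|\,\|m_\nu\|^2$ for a signed measure $\nu$. Any other bound of this form can take its place. The following by-product, proved in Appendix B, is an example.

**Proposition 1.** *Let $\mathcal X=\mathcal Y=\mathbb R^d$, both with the kernel $\exp(-\|x-x'\|^2/2\sigma^2)$. Let $p(\cdot|x)$ be the law of $ax+V$, where $0<|a|\le1$ and $V$ has any fixed distribution. Then $\theta\notin\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$, but Eq. (3) holds with $|a|^{-d}$ in place of $\|\theta\|$.*

The synthetic models SSM1 and SSM2 of Kanagawa et al. (2013) have transitions of this form with $a=0.9$. They thus fall outside the assumption of Theorem 1 but satisfy its conclusion about rates.

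## 5 Related Work

The closest work is Appendix A of Kanagawa et al. (2013), which proceeds as follows:

1. It expands the squared error into sample–sample, sample–population and population–population terms.
2. It separates the diagonal of the double sum.
3. It converts each of the three terms into an expression in $\theta$, restoring the diagonal with a correction.
4. It rewrites these expressions as inner products with tensor products of kernel means.
5. It factors the result as a tensor square.
6. It bounds the correction and applies the Cauchy–Schwarz inequality.

We reach the same two error terms, and our use of Cauchy–Schwarz against $\theta$ is taken from step 6. The saving is in steps 1–5. We never separate the sample from the population, so there is nothing to factor, and one integral identity replaces the three conversions. Centering the simulated features removes the diagonal bookkeeping. No algebra of tensor products is needed.

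The journal version (Kanagawa et al., 2016) gives a finite-sample bound, so the form of Eq. (3) is not new. Nishiyama et al. (2020) prove consistency when the transition is integrated exactly instead of simulated. As we recall them, both proofs also expand and refactor; the itemized comparison above is with the 2013 text. We know of no earlier proof of Theorem 1 that avoids this calculation.

Each of our ingredients has precedents. Splitting an error into its conditional mean and sampling noise is standard for particle filters (Crisan and Doucet, 2002), and Appendix A shows that negative weights do not obstruct it. Lacoste-Julien et al. (2015, Theorem 1) bound the kernel mean of a propagated signed measure, under a different assumption involving a nuclear norm. For a deterministic transition, the first equality in Eq. (A2) below appears in the proof of Theorem 1 of Simon-Gabriel et al. (2016), who also use kernel means of product measures. The Fourier formula in Appendix B is standard (Sriperumbudur et al., 2010). Contraction of Markov transitions in kernel distances is studied by Kachaiev et al. (2026).

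## 6 Conclusion

The consistency of Monte Carlo simulation with kernel means reduces to a bias–variance decomposition. The variance depends on the weights only through their squares, and the bias is linear in the signed error measure. This is why negative weights need no special treatment.

## Appendix A. Proof of Theorem 1.

*Proof.* Condition on $(\alpha_i,X_i)_{i=1}^n$, and write $\mathbb E'$ for the conditional expectation. Put

$$
\nu:=\sum_i\alpha_i\delta_{X_i}-P_X,\qquad
\xi_i:=k_{\mathcal Y}(\cdot,Y_i)-m_{p(\cdot|X_i)}.
$$

By linearity, $\hat m_{P_X}-m_{P_X}=m_\nu$ and $\hat m_{P_Y}-m_{P_Y}=m_{\nu p}+\sum_i\alpha_i\xi_i$.

**Variance.** By Eq. (1), $\mathbb E'\langle\xi_i,f\rangle=0$ for every fixed $f\in\mathcal H_{\mathcal Y}$. As the $Y_i$ are independent, also $\mathbb E'\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$.¹ Moreover, $\mathbb E'\|\xi_i\|^2=\mathbb E'k_{\mathcal Y}(Y_i,Y_i)-\|m_{p(\cdot|X_i)}\|^2\le\kappa$. Pythagoras' theorem gives

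$$
\mathbb E'\|\hat m_{P_Y}-m_{P_Y}\|^2\le\|m_{\nu p}\|^2+\kappa\sum_i\alpha_i^2.\tag{A1}
$$

**Bias.** For the product measure $\nu\times\nu$ and the product kernel, the integral in Eq. (2) splits into two equal factors, so $\|m_{\nu\times\nu}\|=\|m_\nu\|^2$. Using in turn Eq. (2) with Fubini's theorem, Eq. (1), and the Cauchy–Schwarz inequality, we get

$$
\|m_{\nu p}\|^2=\iint\theta\,d\nu\,d\nu=\langle m_{\nu\times\nu},\theta\rangle\le\|\theta\|\,\|m_\nu\|^2.\tag{A2}
$$

Substituting Eq. (A2) into Eq. (A1) and taking expectations proves Eq. (3). Under the rate assumptions, its right side is $O(n^{-2b})+O(n^{-2c})=O(n^{-2b})$. ∎

¹ Integrate over $Y_i$ first. The inner product is a bounded measurable real function of $(Y_i,Y_j)$, so no separability of $\mathcal H_{\mathcal Y}$ is required.

## Appendix B. Proof of Proposition 1.

*Proof.* Let $\tilde V$ be an independent copy of $V$. Then $\theta(x,x)=\mathbb E[k_{\mathcal Y}(V,\tilde V)]$ is a positive constant. Every element of $\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$ is a uniform limit of linear combinations of Gaussian functions on $\mathbb R^{2d}$, and hence vanishes at infinity. So $\theta$ is not in this space.

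Eq. (A1) did not use $\theta$, so it suffices to replace Eq. (A2). Let $g$ be the density of $\mathcal N(0,\sigma^{-2}I_d)$, and write $\varphi_\rho(\omega):=\int e^{\mathrm i\omega^Tx}\,d\rho(x)$. The kernel equals $\int e^{\mathrm i\omega^T(x-x')}g(\omega)\,d\omega$, so Eq. (2) becomes $\|m_\rho\|^2=\int|\varphi_\rho(\omega)|^2g(\omega)\,d\omega$.

We have $\varphi_{\nu p}(\omega)=\varphi_\nu(a\omega)\,\mathbb E[e^{\mathrm i\omega^TV}]$, where the last factor has modulus at most one. Also $g(\omega)\le g(a\omega)$, because $|a|\le1$. Therefore

$$
\|m_{\nu p}\|^2\le\int|\varphi_\nu(a\omega)|^2g(a\omega)\,d\omega=|a|^{-d}\,\|m_\nu\|^2.
$$

Substituting this into Eq. (A1) and taking expectations gives the claim. ∎
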